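\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\st}{\,:\,}
\newcommand{\xlp}{\bar{x}}
\newcommand{\xbdr}{\hat{x}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\vol}{vol}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}{Example}

\title{On the Cost of Almost Supporting Hyperplanes for Convex Sets
Represented by Arbitrary Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Serrano, Schwarz and Gleixner~\cite{SSG} observed that the supporting hyperplane
algorithm can be run on any representation of a convex set from which
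subgradients of the gauge function can be extracted.
We show that for representations by polynomials this can always be done cheaply,
up to a prescribed error.
Suppose that a closed convex set in $\RR^n$ contains the unit ball, lies in the
ball of radius $R$, and is described by $m$ polynomials of degree at most $d$.
The polynomials need not be convex or satisfy any constraint qualification.
We give a randomized algorithm that, with probability $1-\beta$, finds a valid
inequality that is supporting up to an error $\varepsilon$ where a given ray
leaves the set.
It works in exact real arithmetic and evaluates the constraints and their
derivatives $O(\log(nmdR/(\varepsilon\beta)))$ times, whereas $\Omega(n)$ queries
are needed if only membership can be tested.
We also prove that, with queries for values and gradients in a bounded region,
randomized algorithms need $\Omega(\min\{n,\log d\})$ queries and deterministic
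ones need $\Omega(\min\{n,d\})$.
\end{abstract}

\section{Introduction}

We consider mixed-integer convex programs
\begin{equation} \label{eq:micp}
  \min \{ c^T x \st x \in C \cap (\ZZ^p \times \RR^{n-p}) \},
\end{equation}
in which the closed convex set $C$ is typically given by finitely many
constraints,
\begin{equation} \label{eq:rep}
  C = \{ x \in \RR^n \st g_j(x) \le 0,\ j \in J \}.
\end{equation}
If the $g_j$ are convex, a point $\xlp \notin C$ is cut off by linearizing
a violated constraint at $\xlp$.
Kelley's algorithm~\cite{Kelley} is built on these \emph{gradient cuts}.
The supporting hyperplane algorithm of Veinott~\cite{Veinott} and its extension
(ESH) by Kronqvist et al.~\cite{KLW} first move from $\xlp$ towards an interior
point, say the origin, and linearize at the boundary point $\xbdr$ that they
meet.

Serrano, Schwarz and Gleixner~\cite{SSG} showed that the second algorithm is the
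first one applied to the gauge function $\varphi_C$ of $C$.
They concluded that the $g_j$ need not be convex, as long as $C$ is convex and
the gradients of active constraints do not vanish.
They also pointed out that a line search evaluates the gauge for every
representation, so that the real obstacle is to find its subgradients.
In this paper we ask what these subgradients cost when convexity is a property
of the set only.

Two methods are available.
The gradient cut at $\xbdr$ is cheap, but it gives nothing for a constraint such
as $(x_1-1)^3 \le 0$.
Moreover, it relies on an exact line search.

\begin{example} \label{ex:motivation}
  For $\gamma > 0$ let
  \[
    g(x) = (x_1 - 1)\bigl( (x_2-\gamma)^2 + \gamma^2 \bigr).
  \]
  The set $\{ x \in \RR^2 \st g(x) \le 0\}$ is the half-plane $x_1 \le 1$, and
  $\nabla g$ does not vanish on its boundary.
  Suppose that the line search from $\xlp = (2,0)$ stops at $(1+\rho,0)$.
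  The gradient cut there is
  \[
    x_1 - \frac{\rho}{\gamma}\, x_2 \le 1 .
  \]
  If $|\rho| > \gamma$, it removes one of the feasible points $(0,\pm 1)$.
  Since $\gamma$ is arbitrary, no line search tolerance that depends only on the
  set and on the degree makes this cut safe.
\end{example}

The other method uses the constraints only to test membership in $C$ and takes
finite differences~\cite{LSV}.
It applies to every representation, but it performs a separate line search for
each coordinate, and $\Omega(n)$ membership tests are unavoidable~\cite{AGGW}.

Our main contribution is a method that costs little more than one line search and
applies to every representation by polynomials.
We assume throughout that
\begin{equation} \label{eq:balls}
  B_1 \subseteq C \subseteq B_R ,
\end{equation}
where $B_r$ is the Euclidean ball of radius $r$ around the origin.
If an inner and an outer ball are known, this is a matter of translating and
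scaling.
We call $\alpha^T x \le 1$ an \emph{$\varepsilon$-supporting cut} for
$\xlp \notin C$ if it is valid for $C$ and
\[
  \alpha^T \xbdr \ge 1 - \varepsilon,
  \quad \text{where } \xbdr = \frac{\xlp}{\varphi_C(\xlp)} \in \partial C .
\]
Validity is exact in this definition.
The cuts of the ESH algorithm are the case $\varepsilon = 0$.

Let $C$ be described by $m$ polynomials of degree at most $d$.
Theorem~\ref{thm:main} states that an $\varepsilon$-supporting cut for
$\xlp \in B_R \setminus C$ can be found, with probability at least $1-\beta$, from
\[
  O\Bigl( \log \frac{nmdR}{\varepsilon\beta} \Bigr)
\]
evaluations of the constraints or of a directional derivative, and one gradient.
The bound involves no coefficient sizes, Lipschitz constants or lower bounds on
gradients.
The gradients may even vanish on the whole boundary.
The algorithm perturbs $\xlp$ at random and performs a line search.
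It then steps back into $C$ by random, geometrically growing distances, until the
constraint that changed sign varies fast enough relative to its value.

Consequently, counted in real arithmetic operations, separation costs only this
logarithmic factor more than checking feasibility.
This is a counterpart for convex sets of the theorem of Baur and
Strassen~\cite{BS} that a gradient costs little more than a function value.
Approximate linear optimization over $C$ then takes $n$ times a polylogarithmic
number of evaluations, as it does for convex constraints.
The best general bound known to us was quadratic in $n$~\cite{LSV}.

Finally, we show that the dependence on the degree and the use of randomness are
both necessary for algorithms that query values and gradients in a bounded
region.
For $n \le d \le 2^n$ and suitable constants $m$, $R$, $\varepsilon$, $\beta$,
the randomized complexity of finding a cut is $\Theta(\log d)$, while
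deterministic algorithms need $\Omega(n)$ queries.

\paragraph{Overview of the paper.}
Section~\ref{sec:literature} discusses earlier work.
Section~\ref{sec:logder} contains three estimates for logarithmic derivatives of
polynomials.
In Section~\ref{sec:gauge} we use them to differentiate the gauge and prove the
main theorem.
Section~\ref{sec:programs} draws the consequences for problem~\eqref{eq:micp},
Section~\ref{sec:lower} proves the lower bounds, and
Section~\ref{sec:conclusions} concludes.

\paragraph{Notation and definitions.}
We assume $n \ge 2$ and $d \ge 1$, and write $|x|$ for the Euclidean norm.
The gauge is $\varphi_C(x) = \inf\{t > 0 \st x \in tC\}$.
It is sublinear, and for $t>0$ we have $y/t \in C$ if and only if
$\varphi_C(y) \le t$.
By~\eqref{eq:balls}, $\varphi_C(x) \le |x|$, so $\varphi_C$ is $1$-Lipschitz and
differentiable almost everywhere.
At a point $y$ of differentiability,
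\begin{equation} \label{eq:euler}
  \nabla\varphi_C(y)^T y = \varphi_C(y)
  \quad\text{and}\quad
  \nabla\varphi_C(y)^T x \le \varphi_C(x) \text{ for all } x .
\end{equation}
Arithmetic operations, comparisons and drawing a uniform real number are exact
and have unit cost.

\section{Literature review} \label{sec:literature}

Lasserre~\cite{Lasserre10,Lasserre11} studied optimality conditions and barrier
methods for convex sets given by non-convex functions, and Dutta and
Lalitha~\cite{DL} treated non-smooth constraints.
Like~\cite{SSG}, these works assume that the active constraints are
non-degenerate.
They do not bound the cost of a cut.

That membership tests suffice for optimization in polynomial time
under~\eqref{eq:balls} goes back to Yudin and Nemirovski, see~\cite{GLS}.
Lee, Sidford and Vempala~\cite[Theorem 14]{LSV} obtain an approximate separating
hyperplane from $O(n \log(nR/\varepsilon))$ tests, and Mhammedi~\cite{Mhammedi}
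applies their method to the gauge.
We take from~\cite{LSV} the idea of differentiating at a random nearby point.
A polylogarithmic number of tests suffices on a quantum
computer~\cite{AGGW,CCLW}.
Theorem~\ref{thm:main} achieves a comparable saving classically, by looking at
the polynomials behind the test.

Kakade and Lee~\cite{KL} extend the theorem of Baur and Strassen to subgradients
of functions computed by programs with branches.
They obtain exact subgradients, under a constraint qualification that excludes
a branch such as $x^3 \ge 0$.
Their result does not apply here, because a membership test returns a single bit
and the gauge is given only implicitly.

Extracting information from the comparisons that a program makes is familiar from
parametric search~\cite{Megiddo}.
In algebraic complexity theory, decision procedures for a hypersurface are turned
into computations by using a test polynomial that vanishes on it, see
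B\"urgisser, Karpinski and Lickteig~\cite{BKL} and B\"urgisser~\cite{Burgisser}.
The latter paper handles factors of high multiplicity by a perturbation.
These arguments establish the existence of small circuits, possibly in the limit.
Our question is how close to the boundary an algorithm has to get, and the answer
turns out to be polynomial in $1/d$ regardless of the coefficients.

\section{Logarithmic derivatives of polynomials} \label{sec:logder}

Near the boundary of $C$ we know nothing about the size of $g$ or $\nabla g$.
Their quotient, however, can be controlled by the degree alone.
We will see that it is often large across the boundary and rarely large along it.

The starting point is a classical inequality in the tradition of
Boole~\cite{Boole}, Macintyre and Fuchs~\cite{MF} and Loomis~\cite{Loomis}.
We include the standard proof by harmonic measure.

\begin{lemma} \label{lemma:weak}
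  Let $\zeta_1,\dots,\zeta_k \in \mathbb C$ and $\lambda > 0$.
  The set $E$ of all $t \in \RR \setminus \{\zeta_1,\dots,\zeta_k\}$ with
  $\bigl|\sum_j \re \frac{1}{t-\zeta_j}\bigr| > \lambda$ has measure at most
  $4k/\lambda$.
  In particular, if $P \ne 0$ is a real polynomial of degree at most $d$, then
  $|P'/P| > \lambda$ on a set of measure at most $4d/\lambda$.
\end{lemma}
\begin{proof}
  Let $k \ge 1$.
  Conjugating a point $\zeta_j$ does not change $E$, so assume
  $\im \zeta_j \le 0$.
  Then $f(s) = \sum_j 1/(s-\zeta_j)$ maps the upper half-plane into the lower
  one.
  On the lower half-plane, the function
  \[
    \omega(\zeta) = \frac1\pi \int_{|u| \ge \lambda}
    \frac{|\im \zeta|}{|u-\zeta|^2}\, du
  \]
  is harmonic with values in $[0,1]$.
  It is at least $\frac12$ where $|\re\zeta| \ge \lambda$, and
  $\omega(\zeta)/|\im\zeta| \to 2/(\pi\lambda)$ as $\zeta \to 0$.
  The bounded harmonic function $\omega \circ f$ is the Poisson integral of its
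  boundary values, which are at least $\frac12$ almost everywhere on $E$.
  Hence, for $Y > 0$,
  \[
    Y \omega(f(iY)) \ge \frac{1}{2\pi} \int_E \frac{Y^2}{t^2+Y^2}\, dt .
  \]
  Let $Y \to \infty$.
  Since $f(iY) = -ik/Y + O(Y^{-2})$, the left side tends to $2k/(\pi\lambda)$,
  and the right side tends to the measure of $E$ divided by $2\pi$.
  For the last claim, take the roots of $P$ as the $\zeta_j$.
\end{proof}

At distance $\rho$ from a root we expect $|P'/P|$ to be at least of order
$1/\rho$.
Other roots can cancel this contribution, as they do when $P$ approximates a step
function.
The next lemma shows that they can do so reliably at only $O(\log d)$ scales.

\begin{lemma} \label{lemma:across}
  Let $P \neq 0$ be a real polynomial of degree at most $d$ with a root in
  $[t^+ - \delta, t^+]$.
  Put $\rho_k = 2^k\delta$ and draw $t_k$ uniformly from
  $[t^+ + \rho_k, t^+ + 2\rho_k]$, independently for $k = 0,\dots,L-1$.
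  If $L \ge 482 \ln d + \log_2(2/\beta)$, then with probability at least
  $1-\beta/2$ there is a $k$ with $P(t_k) \ne 0$ and
  \[
    \Bigl| \frac{P'(t_k)}{P(t_k)} \Bigr| \ge \frac{1}{12\rho_k}.
  \]
\end{lemma}
\begin{proof}
  The idea, which resembles the use of P\'olya peaks for entire functions, is
  that the roots inside a disc can only be cancelled by a comparable number of
  roots outside it.

  Translate the given root to $0$, so that $\rho_k \le t_k \le 3\rho_k$.
  Almost surely no $t_k$ is a root.
  For $k \ge 0$ let $N_k$ be the number of complex roots $\zeta$ with
  $|\zeta| \le \rho_k$, counted with multiplicity, and put
  \[
    \Delta_k = N_{k+1} - N_k, \qquad
    W_k = \sum_{j \ge 0} 2^{-j}\Delta_{k+j}, \qquad
    V_k = N_k + \tfrac12 W_k .
  \]
  Call $k$ \emph{good} if $W_k \le N_k/240$.
  From $W_k = \Delta_k + \frac12 W_{k+1}$ we get $V_{k+1} = V_k + \frac12 W_k$.
  Thus $V_k$ is non-decreasing, and $V_{k+1} \ge \frac{482}{481} V_k$ if $k$ is
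  not good.
  As $1 \le V_k \le d$, at most $482 \ln d$ indices are not good.
  So at least $\log_2(2/\beta)$ of the indices $0,\dots,L-1$ are good.

  Fix a good $k$, write $t = t_k$, and split
  $P'(t)/P(t) = \sum_\zeta \re\frac{1}{t-\zeta}$ into three parts.
  \begin{itemize}
    \item If $|\zeta| \le \rho_k$, then $|\zeta/t| \le 1$, so
      $\re\frac{1}{1-\zeta/t} \ge \frac12$.
      These roots contribute at least $N_k/(2t) \ge N_k/(6\rho_k)$.
    \item There are $\Delta_k + \Delta_{k+1} \le 2W_k$ roots with
      $\rho_k < |\zeta| \le 4\rho_k$.
      By Lemma~\ref{lemma:weak}, their contribution exceeds $16W_k/\rho_k$ in
      absolute value on a set of measure at most $\rho_k/2$, hence with
      probability at most $\frac12$.
    \item If $\rho_{k+j} < |\zeta| \le \rho_{k+j+1}$ with $j \ge 2$, then
      $|t-\zeta| \ge (2^j-3)\rho_k \ge 2^{j-2}\rho_k$.
      All these roots together contribute at most $4W_k/\rho_k$ in absolute
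      value.
  \end{itemize}
  With probability at least $\frac12$ we therefore have
  \[
    \frac{P'(t)}{P(t)} \ge \frac{N_k/6 - 20W_k}{\rho_k}
    \ge \frac{N_k}{12\rho_k} \ge \frac{1}{12\rho_k}.
  \]
  By independence, all good indices fail with probability at most $\beta/2$.
\end{proof}

We now turn to the direction along the boundary.
Consider a thin strip around a convex curve.
Wherever a polynomial varies quickly in this strip, its level curve is almost
parallel to the convex curve, except on a small set.
No relation between the polynomial and the curve is needed for this.

\begin{lemma} \label{lemma:along}
  Let $\psi$ be convex and $1$-Lipschitz on an interval $I$ of length
  $\eta \le 1$, let $G(s,t)$ be a real polynomial of degree at most $d$, and let
  $\Lambda > 0$ and $0 < w \le \eta^3/4$.
  Let $Z$ be the set of points $(s,t) \in I \times \RR$ at which $\psi'(s)$
  exists, $|t - \psi(s)| \le w$, and
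  \[
    G \ne 0, \qquad |\partial_t G| \ge \Lambda |G|, \qquad
    |\partial_s G + \psi'(s)\,\partial_t G| > \eta\, |\partial_t G| .
  \]
  Then the area of $Z$ is at most $\frac{40d}{\Lambda}\sqrt{w/\eta}$.
\end{lemma}
\begin{proof}
  We cover the strip by a few bundles of parallel lines and apply
  Lemma~\ref{lemma:weak} on each line.

  Let $q = \lceil \sqrt{\eta/w}\, \rceil$, so that
  $2/\eta \le q \le 2\sqrt{\eta/w}$.
  The right derivative of $\psi$ is monotone with values in $[-1,1]$.
  Hence $I$ splits into at most $q$ intervals $I_j$, with numbers $a_j$ such that
  $|\psi' - a_j| \le 1/q$ on $I_j$.
  At a point of $Z$ with $s \in I_j$ we have
  \begin{equation} \label{eq:online}
    |\partial_s G + a_j \partial_t G| > (\eta - \tfrac1q)\,|\partial_t G|
    \ge \tfrac12 \eta\Lambda\, |G| .
  \end{equation}
  For fixed $u$, the polynomial $s \mapsto G(s, a_j s + u)$ has degree at most
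  $d$, and its derivative is $\partial_s G + a_j\partial_t G$.
  If it vanishes identically, the line $t = a_j s + u$ misses $Z$.
  Otherwise, Lemma~\ref{lemma:weak} shows that \eqref{eq:online} holds on this
  line for a set of $s$ of measure at most $8d/(\eta\Lambda)$.

  The function $\psi(s) - a_j s$ varies by at most $|I_j|/q$ on $I_j$.
  So on the part of $Z$ above $I_j$, the intercept $u = t - a_j s$ stays in an
  interval of length $|I_j|/q + 2w$.
  The map $(s,t) \mapsto (s,u)$ preserves area.
  Summing over $j$, the area of $Z$ is at most
  \[
    \frac{8d}{\eta\Lambda}\Bigl( \frac{\eta}{q} + 2qw \Bigr)
    \le \frac{8d}{\eta\Lambda} \cdot 5\sqrt{\eta w} . \qedhere
  \]
\end{proof}

\section{Differentiating the gauge function} \label{sec:gauge}

\subsection{Representations}

Our argument does not use that $C$ is an intersection, so we allow any procedure
that decides membership by looking at signs of polynomials.

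\begin{definition} \label{def:rep}
  A \emph{representation of type $(m,d)$} of $C$ is a finite decision tree that
  accepts exactly the points of $C$ and has the following properties.
  Each inner node carries a real polynomial of degree at most $d$, called
  a \emph{test}, and branches on its sign in $\{-,0,+\}$.
  For each two-dimensional linear subspace of $\RR^n$, the points of the subspace
  meet at most $m$ different tests in total.
\end{definition}

A description~\eqref{eq:rep} by polynomials of degree at most $d$ has type
$(|J|,d)$, and so does any Boolean combination of inequalities in these
polynomials.
In this case a \emph{run} of the representation at a point just evaluates the
constraints there.

\subsection{Computing a cut}

For a test $g$ define the polynomial
\[
  G(y,t) = t^d g(y/t),
\]
which has degree at most $d$.
If $G(y,\varphi_C(y))$ vanished for all $y$ in an open set and $\partial_t G$ did
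not, implicit differentiation would give
$\nabla\varphi_C = -\nabla_y G/\partial_t G$.
Algorithm~\ref{alg:cut} evaluates this quotient slightly away from the boundary.
With $z = y/t$, the two quantities it needs are
\begin{equation} \label{eq:quotients}
  \frac{\partial_t G}{G} = \frac{d\, g(z) - \nabla g(z)^T z}{t\, g(z)},
  \qquad
  -\frac{\nabla_y G}{\partial_t G}
  = \frac{\nabla g(z)}{\nabla g(z)^T z - d\, g(z)} .
\end{equation}
Its parameters are
\[
  \eta = \frac{\varepsilon}{4nR}, \qquad
  L = \bigl\lceil 482\ln d + \log_2(2/\beta) \bigr\rceil, \qquad
  \delta = \frac{\eta^3}{2^{L}} \Bigl( \frac{\beta}{2^{12}\, nmd} \Bigr)^2,
  \qquad \rho_k = 2^k \delta .
\]

\begin{algorithm}[h]
  \DontPrintSemicolon
  draw $y$ uniformly from $\xlp + [-\eta/2,\eta/2]^n$\;
  bisect $[\frac12, 2R]$ to find $t^- < t^+ \le t^- + \delta$ with
  $y/t^- \notin C$ and $y/t^+ \in C$\;
  $g \gets$ the first test whose sign differs in the runs at $y/t^-$ and
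  $y/t^+$\;
  \For{$k = 0,\dots,L-1$}{
    draw $t_k$ uniformly from $[t^+ + \rho_k,\, t^+ + 2\rho_k]$\;
    \If{$G \ne 0$ and $|\partial_t G/G| \ge 1/(12\rho_k)$ at $(y,t_k)$}{
      $v \gets -\nabla_y G(y,t_k)/\partial_t G(y,t_k)$\;
      \Return the inequality $\alpha^T x \le 1$ with
      $\alpha = v/(1+\varepsilon/4)$\;
    }
  }
  \Return failure\;
  \caption{An $\varepsilon$-supporting cut for $\xlp$} \label{alg:cut}
\end{algorithm}

\begin{thm} \label{thm:main}
  Let $C$ be a closed convex set that satisfies~\eqref{eq:balls} and has
  a representation of type $(m,d)$.
  Let $\xlp \in B_R \setminus C$ and $\varepsilon,\beta \in (0,\frac12]$.
  With probability at least $1-\beta$, Algorithm~\ref{alg:cut} returns an
  $\varepsilon$-supporting cut for $\xlp$.
  It uses $O(\log\frac{nmdR}{\varepsilon\beta})$ runs of the representation,
  $O(\log\frac{d}{\beta})$ values and directional derivatives of one test, and
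  at most one gradient of that test, all at points of $B_{2R+1}$.
\end{thm}

\begin{proof}
  We first check that the algorithm is well defined.
  We have $|y - \xlp| \le \varepsilon/(8R)$ and $1 < \varphi_C(\xlp) \le R$, so
  $\frac12 < \varphi_C(y) \le 2R$.
  Thus the bisection can start, and it ends with
  $t^- < \varphi_C(y) \le t^+$.
  The runs at $y/t^-$ and $y/t^+$ reach different leaves, so $g$ exists.
  The bisection takes at most $\lceil\log_2(2R/\delta)\rceil$ steps, and every
  point that is used has the form $y/t$ with $t \ge \frac12$.
  Together with~\eqref{eq:quotients}, this gives the claims on the cost.

  For the analysis, draw all $t_k$ even if the loop ends early, and say that $k$
  is \emph{accepted} if the condition in the loop holds at $(y,t_k)$.
  The point $y$ determines $t^\pm$ and $g$.
  The polynomial $P(t) = G(y,t)$ has different signs at $t^-$ and $t^+$, so it is
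  non-zero and has a root in $[t^-,t^+]$.
  By Lemma~\ref{lemma:across}, applied for each $y$, some $k$ is accepted with
  probability at least $1-\beta/2$.

  Next we show that an accepted index is unlikely to give a wrong answer.
  Almost surely $\varphi_C$ is differentiable at $y$.
  Let $F_{i,k}$ be the event that $k$ is accepted and that, at $(y,t_k)$,
  \[
    \Bigl| -\frac{\partial_{y_i} G}{\partial_t G}
    - \partial_i\varphi_C(y) \Bigr| > \eta .
  \]
  Condition on all coordinates of $y$ except $s = y_i$, and let
  $\psi(s) = \varphi_C(y)$.
  As $s$ varies, the point $y/t^+$ stays in a fixed linear subspace of dimension
  at most two.
  Hence $g$ belongs to a fixed list of at most $m$ tests, although it depends on
  $s$.
  For each test in the list consider the set $Z$ of Lemma~\ref{lemma:along}, with
  $G$ viewed as a polynomial in $(s,t)$, with $\Lambda = 1/(12\rho_k)$ and with
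  $w = 3\rho_k \le \eta^3/4$.
  Since $0 \le t_k - \psi(s) \le 2\rho_k + \delta \le w$, the event $F_{i,k}$
  implies that $(s,t_k)$ lies in one of these sets.
  The pair $(s,t_k)$ has a density bounded by $1/(\eta\rho_k)$.
  Therefore
  \[
    \Pr(F_{i,k}) \le \frac{m}{\eta\rho_k}\cdot 480\, d\rho_k
    \sqrt{3\rho_k/\eta} \le 832\, md \sqrt{\rho_k/\eta^3} .
  \]
  Using $\sum_{k<L}\sqrt{\rho_k} \le 2.42\sqrt{2^L\delta}$ and the choice of
  $\delta$, we get
  \[
    \sum_{i,k} \Pr(F_{i,k}) \le 2^{11}\, nmd \sqrt{2^L\delta/\eta^3}
    = \frac{\beta}{2}.
  \]

  So with probability at least $1-\beta$ the algorithm computes a vector $v$ with
  $|v - \nabla\varphi_C(y)| \le \eta\sqrt n \le \varepsilon/(4R)$.
  In this case \eqref{eq:euler} gives $v^T x \le 1 + \varepsilon/4$ for all
  $x \in C$, so the returned inequality is valid.
  Moreover,
  \[
    v^T\xlp \ge \varphi_C(y) + \nabla\varphi_C(y)^T(\xlp - y)
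    - \tfrac{\varepsilon}{4}
    \ge \varphi_C(\xlp) - 2|y-\xlp| - \tfrac{\varepsilon}{4}
    \ge (1 - \tfrac{\varepsilon}{2})\,\varphi_C(\xlp).
  \]
  Dividing by $(1+\varepsilon/4)\varphi_C(\xlp)$ yields
  $\alpha^T\xbdr \ge 1-\varepsilon$.
\end{proof}

\subsection{Separation is almost as cheap as membership}

Suppose that the representation is a program that uses $+$, $-$, $\times$ and
sign tests, and that each run takes at most $T$ steps.
We assume $T \ge n$, which accounts for reading the input.

\begin{corollary} \label{cor:cheap}
  For such a program, and under the assumptions of Theorem~\ref{thm:main}, an
  $\varepsilon$-supporting cut can be computed with probability at least
  $1-\beta$ in $O(T\log\frac{nmdR}{\varepsilon\beta})$ operations.
\end{corollary}
\begin{proof}
  Record the operations of the run at $y/t^+$ up to the test $g$.
  They form a program of length at most $T$ without branches that evaluates $g$
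  at any point.
  By the theorem of Baur and Strassen~\cite{BS}, whose construction is reverse
  mode differentiation, $g$ and $\nabla g$ can then be evaluated in $O(T)$
  operations.
\end{proof}

Because $m$ and $d$ enter only through their logarithms, the corollary is also
useful for nested non-smooth expressions.

\begin{example}[Circuits of small depth] \label{ex:circuits}
  Let $C = \{x \st f(x) \le 0\}$ be convex and satisfy~\eqref{eq:balls}, where
  $f$ is computed by a circuit of size at most $T$ and depth $H \ge 1$ with
  binary gates $+$, $-$, $\times$, $\max$ and $\min$.
  Evaluate the circuit layer by layer.
  Once the signs in the earlier layers are known, a layer requires at most $2^H$
  tests of degree at most $d = 2^H$.
  On a plane, $q$ polynomials of degree at most $d$ realize $O(q^2d^2)$ sign
  vectors~\cite{PR}.
  Each layer thus multiplies the number of possible histories by $2^{O(H)}$, and
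  $m = 2^{O(H^2)}$.
  A cut costs $O(T(H^2 + \log\frac{nR}{\varepsilon\beta}))$ operations, and
  neither $f$ nor any intermediate result has to be convex.
\end{example}

\section{Convex programs represented by non-convex polynomials}
\label{sec:programs}

We begin with the continuous case of~\eqref{eq:micp}.
We use the cutting plane method of Jiang, Lee, Song and
Wong~\cite[Theorem 1.1]{JLSW}.
Given $r>0$ and a separation oracle for a convex set $K \subseteq [-R,R]^n$, it
either queries a point of $K$ or concludes that $K$ contains no ball of radius
$r$.
It makes $O(n\log(nR/r))$ oracle calls and $O(n^3\log(nR/r))$ further operations,
and it succeeds with high probability.

\begin{thm} \label{thm:opt}
  Let $C$ and $T$ be as in Corollary~\ref{cor:cheap}, let $c \ne 0$ and
  $\varepsilon \in (0,\frac12]$, and put $c^* = \min_{x\in C} c^Tx < 0$.
  With high probability, a point $x \in C$ with $c^Tx \le (1-\varepsilon)c^*$ can
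  be found in
  \[
    O\Bigl( nT \log\frac{nR}{\varepsilon}\, \log\frac{nmdR}{\varepsilon}
    + n^3\log\frac{nR}{\varepsilon} \Bigr)
  \]
  operations.
\end{thm}
\begin{proof}
  Let $x^*$ be a minimizer and
  $K = \{x \in C \st c^Tx \le (1-\frac\varepsilon2)c^*\}$.
  Since $c^* \le -|c|$, the set $K$ contains the ball
  $(1-\frac\varepsilon4)x^* + B_{\varepsilon/4}$.
  Run the cutting plane method with $r = \varepsilon/4$ and answer a query $\xlp$
  as follows.
  If $\xlp \notin B_R$, separate it from $B_R$.
  Otherwise, if $(1-\frac\varepsilon2)\xlp \notin C$, return an
  $\frac\varepsilon2$-supporting cut, which $\xlp$ violates.
  In the remaining case, store the feasible point $(1-\frac\varepsilon2)\xlp$ and
  return $c^Tx \le c^T\xlp$.
  Choose $\beta$ as a sufficiently high fixed power of $\varepsilon/(nR)$, so
  that all calls of Algorithm~\ref{alg:cut} succeed with high probability.

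  If a stored point has value greater than $(1-\varepsilon)c^*$, then
  $c^T\xlp > (1-\frac\varepsilon2)c^*$, and our answer separates $\xlp$ from $K$.
  So until a point with the desired value is stored, every answer separates the
  query from $K$.
  Since $K$ contains a ball of radius $r$, a successful run cannot end before
  this happens.
  We output the best stored point.
\end{proof}

With membership tests alone, the bound of~\cite{LSV} is $n^2T + n^3$ up to
logarithms.
With convex polynomial constraints a cut costs $O(T)$, so for this method
dropping their convexity costs at most one logarithmic factor.

For the mixed-integer case, start from a polytope between $C$ and $B_R$,
enlarging $R$ if necessary.
In iteration $k$, solve the mixed-integer linear relaxation.
Stop if it is infeasible or if its solution $\xlp$ satisfies
$(1-\varepsilon)\xlp \in C$.
Otherwise add the cut of Algorithm~\ref{alg:cut} with parameters $\varepsilon/2$
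and $\beta/(2k^2)$.
This is the ESH algorithm with a finite line search, and its $k$-th cut takes
$O(\log\frac{knmdR}{\varepsilon\beta})$ evaluations.

\begin{corollary} \label{cor:esh}
  Let $C$, $\varepsilon$ and $\beta$ be as in Theorem~\ref{thm:main}.
  With probability at least $1-\beta$, this algorithm stops after at most
  $(1+4R/\varepsilon)^n$ cuts.
  It then either detects that \eqref{eq:micp} is infeasible or returns
  a mixed-integer point of $(1-\varepsilon)^{-1}C$ whose value is at most the
  optimal value of~\eqref{eq:micp}.
\end{corollary}
\begin{proof}
  All calls succeed with probability at least
  $1 - \sum_k \beta/(2k^2) \ge 1-\beta$, and then all relaxations contain $C$.
  Each cut satisfies $|\alpha| \le 1$ because $B_1 \subseteq C$, and
  $\alpha^T\xlp > (1-\frac\varepsilon2)/(1-\varepsilon) \ge 1+\frac\varepsilon2$.
  The points that are cut off thus have pairwise distances greater than
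  $\varepsilon/2$, and comparing volumes bounds their number.
\end{proof}

\section{Lower bounds} \label{sec:lower}

In this section an \emph{instance} is a polynomial $g$ of degree at most $d$ such
that
\[
  C = \{ x \in \RR^n \st |x|^2 - 36 \le 0,\ g(x) \le 0 \}
\]
is convex, contains $B_1$, and satisfies $\varphi_C(\xlp) \ge 2$ for
$\xlp = (4,0,\dots,0)$.
An algorithm may query points $z \in B_{13}$ and receives $g(z)$ and
$\nabla g(z)$ exactly.
Its computations are arbitrary Borel functions of these answers and of its random
choices.
It \emph{succeeds} if it outputs a linear inequality that is valid for $C$ and
violated by $\xlp$.
By Theorem~\ref{thm:main} with $m = 2$, $R = 6$ and
$\varepsilon = \beta = \frac14$, success with probability $\frac34$ is possible
with $O(\log(nd))$ queries.

The hard instances hide a half-space.
Write $x = (x_1,x')$, and for $\xi \in \{\pm (n-1)^{-1/2}\}^{n-1}$ and
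$b \in [\frac32,2]$ let
\[
  \ell(x) = \tfrac1{21}\,(x_1 + \xi^T x' - b).
\]
Then $|\ell| \le 1$ on $B_{13}$.
Every polynomial of degree at most $d$ that has the sign of $\ell$ on $B_{13}$ is
an instance, with $C = \{x \in B_6 \st \ell(x) \le 0\}$.

\begin{lemma} \label{lemma:guess}
  Fix a linear inequality.
  The fraction of vectors $\xi$ for which it is a successful output for some $b$
  is at most $e^{-(n-1)/72}$.
\end{lemma}
\begin{proof}
  Let $(\alpha_1,\alpha')$ be its normal vector.
  For $|u| \le \frac12$ the point $\xlp + (0, u - 3\xi)$ lies in $C$.
  Success therefore requires $\alpha'^T(u-3\xi) < 0$ for all these $u$, that is,
  $\alpha'^T\xi > |\alpha'|/6$.
  Hoeffding's inequality gives the claim.
\end{proof}

We will also use that values and gradients at $k$ distinct points $z_i$ can be
prescribed arbitrarily for a polynomial of degree at most $2k-1$.
Indeed, take affine functions $l_{ij}$ with $l_{ij}(z_i) = 1$ and
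$l_{ij}(z_j) = 0$, and sum the products $\prod_{j \ne i} l_{ij}^2$ with suitable
affine factors.
We may assume that no algorithm repeats a query.

\begin{thm} \label{thm:det}
  A deterministic algorithm that succeeds on all instances makes more than
  $\min\{d/4, (n-1)/50\}$ queries on some instance.
\end{thm}
\begin{proof}
  Suppose that it makes at most $k \le \min\{d/4,(n-1)/50\}$ queries.
  Consider its runs in which each answer is a value $\pm1$ and the gradient $0$.
  They involve finitely many query points and at most $2^k < e^{(n-1)/72}$
  outputs.
  By Lemma~\ref{lemma:guess}, there is a $\xi$ for which all these outputs fail.
  Choose $b$ such that $\ell$ vanishes at none of the query points.

  Let $z_1,\dots,z_j$ be the queries of the run in which each value is
  $\sign\ell(z_i)$.
  If $j = 0$, the algorithm fails on $g = \ell$.
  Otherwise let $u$ be a polynomial of degree at most $2k-1$ with the value and
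  gradient of $|\ell|^{-1/2}$ at each $z_i$, and put
  \[
    g(x) = \ell(x)\Bigl( u(x)^2 + \prod_{i=1}^j |x - z_i|^2 \Bigr).
  \]
  The second factor is positive and $\deg g \le 4k \le d$, so $g$ is an instance.
  It satisfies $g(z_i) = \sign\ell(z_i)$ and $\nabla g(z_i) = 0$, so the algorithm
  fails on it.
\end{proof}

Against a randomized algorithm the instance has to be chosen before the queries
are known.

\begin{thm} \label{thm:rand}
  There is an absolute constant $c_0$ with the following property.
  If $k \ge 1$, $n \ge 50k+151$ and $d \ge c_0 5^k$, then every randomized
  algorithm with at most $k$ queries succeeds with probability less than
  $\frac12$ on some instance.
\end{thm}
\begin{proof}
  The idea is to multiply a polynomial approximation of $\sign\ell$ by a random
  positive polynomial, which conceals the approximation error.
  A query then reveals essentially one bit.

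  We may assume $n = 50k+151$, because $g$ can ignore further variables.
  It suffices to find a random instance on which every deterministic algorithm
  with exactly $k$ distinct queries succeeds with probability less than
  $\frac12$.

  \emph{The instance.}
  Put $\theta = 2^{-k-10}$ and $N = c_1k^24^k$ for a large absolute integer
  $c_1$, and let
  \[
    S(s) = \int_0^s (1-u^2)^N du \Big/ \int_0^1 (1-u^2)^N du .
  \]
  For a polynomial $h$ let $\|h\|$ be the sum of the absolute values of its
  coefficients.
  This norm is submultiplicative.
  Let $V$ be the space of polynomials on $\RR^n$ of degree at most $2k-1$, and
  let $D \le (n+1)^{2k}$ be its dimension.
  Let $K$ and $K'$ be the balls in $V$ around the constant $1$ with radii
  $r = 13^{-2k}$ and $r(1+\frac{1}{4D})$.
  Every $h \in K$ is positive on $B_{13}$.
  Draw $\xi$, $b$ and $h \in K$ uniformly and independently, and put
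  $g = (S\circ\ell)\, h$.
  Its degree is at most $2N+2k \le c_05^k$ for suitable $c_0$, so it is an
  instance.

  We compare this with an \emph{ideal} experiment.
  There $h'$ is drawn uniformly from $K'$, independently of $\xi$ and $b$, and
  the answer at $z$ is $\pm(h'(z),\nabla h'(z))$, with the plus sign if and only
  if $\ell(z) \ge 0$.
  Call $z$ \emph{clear} if $|\ell(z)| \ge \theta$.

  \emph{Fixed queries.}
  Fix $\xi$, $b$ and a non-empty list $X$ of at most $k$ distinct clear points of
  $B_{13}$.
  We claim that there is a linear map $A \colon V \to V$ with
  \begin{equation} \label{eq:nearid}
    \|Ah - h\| \le \frac{r}{8D}\,\|h\|
  \end{equation}
  such that $Ah$ and $|S\circ\ell|\,h$ have the same values and gradients on $X$.
  Write $X$ as $z_1,\dots,z_k$, repeating a point if necessary.

  Let $\Omega$ be the set of complex numbers within distance $\theta/8$ of
  $[\theta,1] \cup [-1,-\theta]$.
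  It has two convex components, and $|1-s^2| \le 1 - \theta^2/2$ on it.
  Define $f = S - 1$ on the right component and $f = -S-1$ on the left one.
  Since $S(\pm1) = \pm1$ and the denominator of $S$ is at least $1/(N+1)$,
  \[
    |f| \le f_0 := 2(N+1)e^{-N\theta^2/2} \quad\text{on } \Omega .
  \]
  Let $q$ be the Hermite interpolant of $f$ at the $2k$ nodes
  $\ell(z_1),\ell(z_1),\dots,\ell(z_k),\ell(z_k)$.
  The boundary of $\Omega$ has length less than $2\pi$, so Cauchy's formula bounds
  the divided differences of order $j$ by $f_0(8/\theta)^{j+1}$.
  As $\|\ell - \ell(z_i)\| \le n$, Newton's form of $q$ gives
  $\|q\circ\ell\| \le 2kf_0(8n/\theta)^{2k}$.

  The polynomial $h + (q\circ\ell)h$ has the required values and gradients, but
  its degree may be as large as $4k-2$.
  To lower the degree of $(q\circ\ell)h$, fix for each monomial of degree at least
  $2k$ a factorization $\mu\, x_{i_1}\cdots x_{i_{2k}}$ and subtract from this
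  monomial
  \[
    \mu \prod_{j=1}^{2k} (x - z_{\lceil j/2\rceil})_{i_j} .
  \]
  This is a linear operation, and it preserves values and gradients on $X$.
  It lowers the degree of these monomials and multiplies the norm by at most
  $14^{2k}$.
  After $2k$ rounds we obtain an element $Eh$ of $V$, and we put $Ah = h + Eh$.
  The operator norm of $E$ is at most
  \[
    14^{4k^2}\cdot 2kf_0(8n/\theta)^{2k}
    = (N+1)\exp\bigl( O(k^2) - 2^{-21}c_1k^2 \bigr),
  \]
  whereas $r/(8D) \ge \exp(-O(k^2))$.
  So \eqref{eq:nearid} holds if $c_1$ is large enough.

  It follows that $AK \subseteq K'$ and
  $|\det A| \ge (1-\frac1{8D})^D \ge \frac78$.
  Also $\vol K' \le e^{1/4}\vol K$.
  Hence the density of $Ah$ is everywhere at most twice that of $h'$.
  The real and the ideal answers on $X$ are the images of $Ah$ and $h'$ under the
  same surjective linear map.
  Their densities $\pi_X$ and $\pi'_X$, obtained by integrating over its fibres,
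  therefore satisfy $\pi_X \le 2\pi'_X$ everywhere.

  \emph{Adaptive queries.}
  Keep $\xi$ and $b$ fixed.
  A sequence $a$ of $j \le k$ answers determines the list $X(a)$ of the first $j$
  queries.
  Each query depends only on earlier answers.
  Applying Fubini's theorem to one answer at a time shows that the first $j$
  answers have the densities $\pi_{X(a)}(a)$ and $\pi'_{X(a)}(a)$ wherever $X(a)$
  consists of clear points.
  So if an event depends only on the first $j$ answers and implies that the first
  $j$ queries are clear, its real probability is at most twice its ideal one.

  For $j < k$ let $F_j$ be the event that the first $j$ queries are clear and the
  next one is not.
  Let $F_k$ be the event that all queries are clear and the algorithm succeeds.
  These disjoint events are of the kind just described, and their union contains
  the event of success.

  In the ideal experiment, condition on $h'$.
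  The run then depends only on $k$ signs, so there are at most $2^k$ possible
  query points and at most $2^k$ possible outputs, all independent of $\xi$ and
  $b$.
  A fixed point fails to be clear with probability at most $84\theta$ over the
  choice of $b$.
  By Lemma~\ref{lemma:guess}, the real probability of success is at most
  \[
    2\cdot 2^k\bigl( 84\,\theta + e^{-(n-1)/72} \bigr)
    \le 2\Bigl( \frac{84}{1024} + \frac18 \Bigr) < \frac12 . \qedhere
  \]
\end{proof}

Combining Theorems~\ref{thm:main}, \ref{thm:det} and~\ref{thm:rand} gives the
following.

\begin{corollary}
  Let $n$ be sufficiently large and $n \le d \le 2^n$.
  The number of queries needed to succeed on every instance with probability at
  least $\frac34$ is $\Theta(\log d)$, and deterministic algorithms need
  $\Omega(n)$ queries.
\end{corollary}

\section{Concluding remarks} \label{sec:conclusions}

For a convex set with known inner and outer balls, every description by
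polynomials yields almost supporting cuts at a cost that exceeds the cost of
checking feasibility by a logarithmic factor.
The constraints need not be convex or non-degenerate.
The price is randomization and a term $\log d$, and in the query model of
Section~\ref{sec:lower} neither can be avoided when $n \le d \le 2^n$.

The results have some limits.
The algorithm may return an invalid inequality with probability up to $\beta$ and
does not detect this.
We counted exact real operations and made no attempt to reduce the constants, so
the behaviour in floating point arithmetic remains to be studied.
We have not shown that the terms $\log n$, $\log m$ and $\log(1/\varepsilon)$ are
necessary.
Finally, our theorems do not cover constraints that involve exponentials or
logarithms.

\end{document}
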